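\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\Hs}{H^s_{\mathrm{mix}}}
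\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title[An elementary error analysis for control-affine systems]
{An elementary error analysis for the ANOVA approximation of control-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the probabilistic $L_2$-error bound of Kircheis, Potts,
Schaller and Worthmann for the coupled least squares approximation of control-affine
systems. The original argument relies on the matrix Chernoff inequality. We replace
this tool by a direct computation: in a product of independent random matrices of norm
at most one, the factors that occur only once are averaged out, and the others are
estimated by one. The only result we quote is Hoeffding's inequality for real random
variables. The error bound is obtained with its original constants, under a slightly
weaker sampling condition, and for any number of controls.
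\end{abstract}

\maketitle

\section{Introduction}

Models for prediction and control are often fitted to recorded transitions of a system.
For a discrete-time control-affine system
\[
  \bx^+=H(\bx,\bu)=F(\bx)+G(\bx)\bu,\qquad \bx\in\R^d,\quad \bu\in\R^m,
\]
such data show the drift~$F$ and the input map~$G$ only in combination. Kircheis,
Potts, Schaller and Worthmann~\cite{KPSW} therefore approximate each row of~$H$ by one
coupled least squares problem. Its ansatz consists of Chebyshev polynomials in the
state, grouped by the ANOVA (analysis of variance) decomposition, and of their products
with the controls. Their main result~\cite[Theorem~3.8]{KPSW} bounds the $L_2$-error
with high probability and with explicit constants.

The difficult point is to show that no function of the ansatz space is much smaller on
the random samples than it is in~$L_2$. In~\cite{KPSW}, this follows from a two-sided
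Marcinkiewicz--Zygmund inequality. That inequality is deduced from the matrix Chernoff
inequality, whose proof in~\cite{Tropp12} rests on Lieb's concavity theorem. In this
note, we remove this chain of results. We attach to each sample a symmetric matrix of
norm at most one whose mean is a multiple of the identity, and we multiply out the
powers of the sum of these matrices. A factor occurring only once in a product can be
replaced by its mean. For all other factors, the trivial norm bound is good enough.

Let us place this argument in the literature. The analysis of least squares
approximation by matrix Chernoff bounds is due to Cohen, Davenport and
Leviatan~\cite{CDL13}; see~\cite{Bartel22} for related error bounds that hold with high
probability. Applying Markov's inequality to a trace exponential is the method of
Ahlswede and Winter~\cite{AW02}. They estimate its expectation by the Golden--Thompson
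inequality, of which Kumar and Meka~\cite{KM26} recently gave an elementary proof.
Other routes to matrix concentration use exchangeable pairs~\cite{MJCFT14}, or
symmetrization and a matrix Khintchine inequality~\cite{Tropp15}. Closest to our
computation is the work of Boedihardjo~\cite{Boed15}, who also expands powers of a sum
and compares the products with scalar moments. His comparison is sharp and uses
H\"older's inequality for Schatten norms and the Araki--Lieb--Thirring inequality.
Singling out the letters that occur once in a word is a classical device of the trace
method, used for instance by Alon and Roichman~\cite{AR94} for random Cayley graphs.
What we add is the observation that this device alone, after a suitable normalization,
yields the lower Chernoff bound with the usual constant~$\delta^2/2$. We are not aware
of an earlier proof along these lines.

\medskip
\noindent\textbf{Contribution and outline.}
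Section~\ref{sec:sampling} contains the new argument, namely the proof of the lower
Marcinkiewicz--Zygmund inequality in Proposition~\ref{prop:lower}. The inequality itself
is a known consequence of~\cite[Theorem~1.1]{Tropp12}. In Section~\ref{sec:control}, we
derive the error bound, Theorem~\ref{thm:main}, and its multivariate version,
Corollary~\ref{cor:multi}. This derivation follows the standard pattern also used
in~\cite{KPSW}, and we give it in full. Section~\ref{sec:conclusions} concludes the note.

\section{Random sampling of scalar-valued functions}\label{sec:sampling}

Let $\bz^1,\dots,\bz^M$ be i.i.d.\ points in a probability space~$(Z,\sigma)$. For a
measurable function $w\colon Z\to\R$, we write
\begin{equation}\label{eq:norms}
  \|w\|^2\coloneqq\int_Z|w|^2\,\mathrm d\sigma,
  \qquad
  \|w\|_M^2\coloneqq\frac1M\sum_{i=1}^M|w(\bz^i)|^2 .
\end{equation}
The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a vector and the spectral norm of
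a matrix.

\begin{proposition}[Lower Marcinkiewicz--Zygmund inequality]\label{prop:lower}
Let $W$ be a space of square-integrable functions on~$Z$ of finite dimension~$n\ge1$,
and let $K>0$ be such that
\begin{equation}\label{eq:nikolskii}
  |w(\bz)|^2\le K\|w\|^2\qquad\text{for all }w\in W,\ \bz\in Z .
\end{equation}
Then $n\le K$, and for every $\delta\in(0,1)$ the inequality
\begin{equation}\label{eq:lower}
  (1-\delta)\|w\|^2\le\|w\|_M^2\qquad\text{for all }w\in W
\end{equation}
fails with probability at most $n\exp\bigl(-\delta^2M/(2K)\bigr)$.
\end{proposition}

\begin{proof}
\emph{Step 1: Normalization.}
Collect an orthonormal basis of~$W$ in the vector $\bpsi=(\psi_1,\dots,\psi_n)^\top$.
Applying~\eqref{eq:nikolskii} to $w=\bpsi(\bz)^\top\bpsi(\cdot)$ gives
$\|\bpsi(\bz)\|_2^2\le K$, and integrating gives $n\le K$. Hence, the independent
symmetric matrices
\[
  \bY_i\coloneqq\bI-\frac2K\,\bpsi(\bz^i)\bpsi(\bz^i)^\top
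  \qquad\text{satisfy}\qquad
  \|\bY_i\|_2\le1,\qquad \E\bY_i=\mu\bI,\qquad \mu\coloneqq1-\frac2K .
\]
Set $\bS\coloneqq\bY_1+\dots+\bY_M$.

\emph{Step 2: Expansion.}
We claim that, for $t\ge0$,
\begin{equation}\label{eq:mgf}
  \E\tr\mathrm e^{t\bS}\le n\,(\mathrm e^t-t+\mu t)^M .
\end{equation}
For $n=1$, this follows from independence and the bound
$\mathrm e^{ty}\le\mathrm e^t-t+ty$ for $|y|\le1$. So let $n\ge2$, in which case
$K\ge2$ and $\mu\ge0$.

The power $\bS^p$ is the sum of all products $\bY_{i_1}\cdots\bY_{i_p}$. Fix one of
them, and let $p_i$ count the occurrences of the index~$i$ in it. If $p_i=1$, then the
product is linear in~$\bY_i$, which is independent of the other factors. We may thus
replace all these~$\bY_i$ by~$\mu\bI$ without changing the expectation; for instance,
$\E[\bY_1\bY_2\bY_1\bY_3]=\mu^2\,\E[\bY_1^2]$. The product of the remaining factors has
norm at most one, and so its trace is at most~$n$. Therefore,
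\[
  \E\tr(\bY_{i_1}\cdots\bY_{i_p})\le n\prod_{i=1}^M\gamma_{p_i},
  \qquad\text{where }\gamma_1\coloneqq\mu\text{ and }\gamma_q\coloneqq1\text{ for }q\ne1 .
\]
There are $p!/(p_1!\cdots p_M!)$ products with given multiplicities $p_1,\dots,p_M$.
Since $\|\bS\|_2\le M$, we may take expectations term by term in the exponential series,
and we obtain
\[
  \E\tr\mathrm e^{t\bS}
  \le n\sum_{p_1,\dots,p_M\ge0}\ \prod_{i=1}^M\frac{\gamma_{p_i}t^{p_i}}{p_i!}
  =n\Bigl(\sum_{q\ge0}\frac{\gamma_qt^q}{q!}\Bigr)^M
  =n\,(\mathrm e^t-t+\mu t)^M .
\]

\emph{Step 3: Conclusion.}
For $w=\bc^\top\bpsi$ with $\|w\|=\|\bc\|_2=1$, we have
$\bc^\top\bS\bc=M(1-2\|w\|_M^2/K)$. If~\eqref{eq:lower} fails, then $\bS$ thus has an
eigenvalue larger than $\theta\coloneqq M(1-2(1-\delta)/K)$, so that
$\tr\mathrm e^{t\bS}\ge\mathrm e^{t\theta}$. By Markov's inequality and~\eqref{eq:mgf},
this has probability at most
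\[
  n\Bigl(1-\frac{2t\mathrm e^{-t}}K\Bigr)^M\exp\Bigl(\frac{2tM(1-\delta)}K\Bigr)
  \le n\exp\Bigl(-\frac{2tM}K\,(\mathrm e^{-t}-1+\delta)\Bigr)
  \le n\exp\Bigl(-\frac{2tM}K\,(\delta-t)\Bigr),
\]
where we used $1-y\le\mathrm e^{-y}$ twice. Now take $t=\delta/2$.
\end{proof}

\begin{remark}[The factor two]
The positive semidefinite matrices $\bI-\bpsi(\bz^i)\bpsi(\bz^i)^\top/K$ may seem the
more natural choice, but they lead to $\delta^2/4$ in place of $\delta^2/2$. This would
not suffice for the sampling condition of~\cite{KPSW}. Since Step~2 needs only a norm
bound, we can let the spectrum of~$\bY_i$ range over all of~$[-1,1]$, which doubles the
exponent.
\end{remark}

\section{Control systems}\label{sec:control}

We now turn to the setting of~\cite{KPSW}. Let $\Omega=[-1,1]^d$ carry the Chebyshev
density $\omega(\bx)=\prod_{i=1}^d\pi^{-1}(1-x_i^2)^{-1/2}$. The polynomials
\[
  \varphi_{\bk}(\bx)\coloneqq2^{|\supp\bk|/2}\prod_{i=1}^d\cos(k_i\arccos x_i),
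  \qquad\bk\in\N_0^d,\quad\supp\bk\coloneqq\{i\colon k_i\ne0\},
\]
form an orthonormal basis of $L_2(\Omega,\omega)$ and satisfy
$|\varphi_{\bk}|^2\le2^{|\supp\bk|}\le2^d$. We denote the coefficients of~$f$ in this
basis by~$c_{\bk}(f)$. For $s>\frac12$, the space~$\Hs$ consists of the functions with
\[
  \|f\|_{\Hs}^2\coloneqq\sum_{\bk\in\N_0^d}\beta(\bk)|c_{\bk}(f)|^2<\infty,
  \qquad\beta(\bk)\coloneqq\prod_{i=1}^d(1+k_i^2)^s .
\]
For a finite set $\I\subset\N_0^d$, let $P_\I$ be the orthogonal projection onto
$T_\I\coloneqq\operatorname{span}\{\varphi_{\bk}\colon\bk\in\I\}$, and let
\[
  \tau_\I\coloneqq\sup_{\bk\notin\I}\frac1{\beta(\bk)},\qquad
  \rho_\I\coloneqq\sum_{\bk\notin\I}\frac1{\beta(\bk)}<\infty .
\]
By the Cauchy--Schwarz inequality,
$\sum_{\bk\notin\I}|c_{\bk}(f)|\le\rho_\I^{1/2}\|f\|_{\Hs}$. In particular, the
Chebyshev series of $f\in\Hs$ converges uniformly, and as in~\cite{KPSW} we identify~$f$
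with its continuous sum. Together with Parseval's identity, this gives
\begin{equation}\label{eq:tails}
  \|f-P_\I f\|_{L_2(\Omega,\omega)}\le\tau_\I^{1/2}\|f\|_{\Hs},
  \qquad
  \sup_{\Omega}|f-P_\I f|\le2^{d/2}\rho_\I^{1/2}\|f\|_{\Hs}.
\end{equation}

\subsection{Coupled least squares approximation for univariate control}

Let $m=1$ and fix a row $H_j(\bx,u)=F_j(\bx)+G_j(\bx)u$. The control ranges over a
compact set $\U\subset\R$ with probability density~$\widetilde\omega$. We set
\[
  \eta\coloneqq\int_\U u\,\widetilde\omega(u)\,\mathrm du,\qquad
  \nu\coloneqq\int_\U u^2\,\widetilde\omega(u)\,\mathrm du,\qquad
  u_{\max}\coloneqq\max_{u\in\U}|u| .
\]

\begin{assumption}\label{ass:variance}
The control has positive variance, i.\,e., $\nu>\eta^2$.
\end{assumption}

Under this assumption, the moment matrix
$\bN\coloneqq\bigl(\begin{smallmatrix}1&\eta\\ \eta&\nu\end{smallmatrix}\bigr)$ has the
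smallest eigenvalue
\[
  \lambda_-=\tfrac12\Bigl(1+\nu-\sqrt{(1-\nu)^2+4\eta^2}\Bigr)>0 .
\]
The samples $\bz^i=(\bx^i,u^i)$, $i=1,\dots,M$, are drawn i.i.d.\ from the density
$\omega\cdot\widetilde\omega$ on $Z=\Omega\times\U$, and the norms~\eqref{eq:norms} refer
to this distribution. We fix finite, deterministic index sets $\I_1,\I_2\subset\N_0^d$,
not both empty, with $n_1$ and~$n_2$ elements. They are the ANOVA index sets $\I(V_1)$
and~$\I(V_2)$ of~\cite{KPSW}, but their structure plays no role here. The coupled least
squares approximation is
\begin{equation}\label{eq:lsq}
  \tilde H_j\in\operatorname*{argmin}_{w\in W}\|H_j-w\|_M,
  \qquad W\coloneqq\{a+ub\colon a\in T_{\I_1},\ b\in T_{\I_2}\}.
\end{equation}

\subsection{Error analysis}

With $\alpha\coloneqq\max\{|\supp\bk|\colon\bk\in\I_1\cup\I_2\}$, we abbreviate
\begin{align*}
  K&\coloneqq2^\alpha\bigl(n_1+u_{\max}^2n_2\bigr)/\lambda_-,\\
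  A&\coloneqq\|F_j\|_{\Hs}\,\tau_{\I_1}^{1/2}+\sqrt\nu\,\|G_j\|_{\Hs}\,\tau_{\I_2}^{1/2},\\
  B&\coloneqq\|F_j\|_{\Hs}\,\rho_{\I_1}^{1/2}+u_{\max}\|G_j\|_{\Hs}\,\rho_{\I_2}^{1/2}.
\end{align*}
We shall use Hoeffding's inequality~\cite{Hoeffding63}: if $\xi_1,\dots,\xi_M$ are
i.i.d.\ with values in~$[0,L]$ and $\varepsilon>0$, then their average exceeds
$\E\xi_1+L\varepsilon$ with probability at most $\exp(-2M\varepsilon^2)$.

\begin{theorem}[Error of the coupled approximation]\label{thm:main}
Suppose that Assumption~\ref{ass:variance} holds, that $F_j,G_j\in\Hs$ for some
$s>\frac12$, and that $\delta\in(0,1)$, $r>0$ and $M>3$ satisfy
\begin{equation}\label{eq:condition}
  K\le\frac{\delta^2}{2}\cdot\frac{M}{(r+1)\log M}.
\end{equation}
Then, with probability at least $1-2M^{-r}$, problem~\eqref{eq:lsq} has a unique
solution and
\begin{equation}\label{eq:error}
  \|H_j-\tilde H_j\|^2
  \le\frac{2(2-\delta)}{1-\delta}\,A^2
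  +\frac{2^{d+1}}{1-\delta}\sqrt{\frac{r\log M}{2M}}\;B^2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: The ansatz space.}
For $a,b\in L_2(\Omega,\omega)$, integrating over~$u$ first yields
\begin{equation}\label{eq:moment}
  \|a+ub\|^2=\int_\Omega(a,b)\,\bN\,(a,b)^\top\omega\,\mathrm d\bx
  \ge\lambda_-\bigl(\|a\|^2+\|b\|^2\bigr).
\end{equation}
For $w=a+ub\in W$, the Cauchy--Schwarz inequality applied to the coefficients of~$a$
and~$b$ then gives
\[
  |w(\bx,u)|^2
  \le\Bigl(\sum_{\bk\in\I_1}\varphi_{\bk}(\bx)^2+u^2\sum_{\bk\in\I_2}\varphi_{\bk}(\bx)^2\Bigr)
  \bigl(\|a\|^2+\|b\|^2\bigr)\le K\|w\|^2 .
\]
So Proposition~\ref{prop:lower} applies. By~\eqref{eq:condition}, we have $n\le K\le M$,
and~\eqref{eq:lower} fails with probability at most $M\cdot M^{-(r+1)}=M^{-r}$.

\emph{Step 2: The remainder.}
The deterministic function $e\coloneqq(F_j-P_{\I_1}F_j)+u\,(G_j-P_{\I_2}G_j)$ satisfies
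$H_j-e\in W$. From~\eqref{eq:tails} and $\|ub\|=\sqrt\nu\,\|b\|$ for
$b\in L_2(\Omega,\omega)$, we get $\|e\|\le A$ and $|e|^2\le2^dB^2$ on~$Z$. By
Hoeffding's inequality for $\xi_i=|e(\bz^i)|^2$, the estimate
\begin{equation}\label{eq:remainder}
  \|e\|_M^2\le A^2+2^dB^2\sqrt{\frac{r\log M}{2M}}
\end{equation}
also fails with probability at most~$M^{-r}$.

\emph{Step 3: Conclusion.}
Suppose that both~\eqref{eq:lower} and~\eqref{eq:remainder} hold. Then $\|\cdot\|_M$ is
a Euclidean norm on~$W$, so $\tilde H_j$ is unique. The function
$w\coloneqq\tilde H_j-(H_j-e)$ lies in~$W$, and the least squares residual
$H_j-\tilde H_j=e-w$ is orthogonal to~$W$ in the discrete inner product. Hence,
$\|w\|_M\le\|e\|_M$, and~\eqref{eq:lower} gives
\[
  \|H_j-\tilde H_j\|^2\le2\|e\|^2+2\|w\|^2\le2A^2+\frac2{1-\delta}\|e\|_M^2 .
\]
Inserting~\eqref{eq:remainder} proves~\eqref{eq:error}.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:comparison}
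In~\cite[Theorem~3.8]{KPSW}, the bound~\eqref{eq:error} is asserted with probability at
least $1-3M^{-r}$, under condition~\eqref{eq:condition} with $\delta^2/2$ replaced by
\[
  c_\delta=(1+\delta)\log(1+\delta)-\delta=\int_0^\delta\log(1+t)\,\mathrm dt\le\frac{\delta^2}2 .
\]
Theorem~\ref{thm:main} therefore contains that result for all values of the parameters.
Both small gains arise because the upper Marcinkiewicz--Zygmund inequality
of~\cite[Proposition~3.7]{KPSW} is not needed for the error bound, and we do not
prove it.
\end{remark}

\subsection{Multivariate control}

Now let $\U\subset\R^m$ be compact with probability density~$\widetilde\omega$. Setting
$u_0\coloneqq1$ and $G_{j0}\coloneqq F_j$, a row reads
$H_j=\sum_{\ell=0}^mu_\ell G_{j\ell}$. We assume that the moment matrix
$\bN\coloneqq(\E[u_\ell u_{\ell'}])_{\ell,\ell'=0}^m$ has smallest eigenvalue
$\lambda_->0$. This holds if the controls are independent with positive variances, as
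in~\cite{KPSW}, but independence is not required. For deterministic index sets
$\I_1,\dots,\I_{m+1}$ with $n_1,\dots,n_{m+1}$ elements, not all empty, let
$\tilde H_j=\sum_{\ell=0}^mu_\ell\tilde G_{j\ell}$ be the least squares approximation
with $\tilde G_{j\ell}\in T_{\I_{\ell+1}}$. Let $\alpha$ be the largest value of
$|\supp\bk|$ on these sets, let $\nu_\ell\coloneqq\E[u_\ell^2]$ and
$u_{\max,\ell}\coloneqq\max_{\U}|u_\ell|$, and redefine
\begin{gather*}
  K\coloneqq\frac{2^\alpha}{\lambda_-}\sum_{\ell=0}^mu_{\max,\ell}^2\,n_{\ell+1},\\
  A\coloneqq\sum_{\ell=0}^m\sqrt{\nu_\ell}\,\|G_{j\ell}\|_{\Hs}\tau_{\I_{\ell+1}}^{1/2},
  \qquad
  B\coloneqq\sum_{\ell=0}^mu_{\max,\ell}\|G_{j\ell}\|_{\Hs}\rho_{\I_{\ell+1}}^{1/2}.
\end{gather*}
By Remark~\ref{rem:comparison}, the next statement contains~\cite[Corollary~3.13]{KPSW}.

\begin{corollary}[Several controls]\label{cor:multi}
Let $G_{j0},\dots,G_{jm}\in\Hs$ with $s>\frac12$, and let $\delta\in(0,1)$, $r>0$ and
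$M>3$ satisfy~\eqref{eq:condition}. Then~\eqref{eq:error} holds with probability at
least $1-2M^{-r}$. Moreover,
\[
  \sum_{\ell=0}^m\|G_{j\ell}-\tilde G_{j\ell}\|^2\le\frac1{\lambda_-}\|H_j-\tilde H_j\|^2 .
\]
\end{corollary}

\begin{proof}
Integrating over~$\bu$ as in~\eqref{eq:moment} gives
$\|\sum_\ell u_\ell b_\ell\|^2\ge\lambda_-\sum_\ell\|b_\ell\|^2$ for all
$b_0,\dots,b_m\in L_2(\Omega,\omega)$. The choice $b_\ell=G_{j\ell}-\tilde G_{j\ell}$
proves the last assertion. For $w=\sum_\ell u_\ell b_\ell$ with
$b_\ell\in T_{\I_{\ell+1}}$, the Cauchy--Schwarz inequality gives
$|w|^2\le\lambda_-K\sum_\ell\|b_\ell\|^2\le K\|w\|^2$ on~$Z$. By~\eqref{eq:tails}, the
remainder $e\coloneqq\sum_\ell u_\ell(G_{j\ell}-P_{\I_{\ell+1}}G_{j\ell})$ satisfies
$\|e\|\le A$ and $|e|^2\le2^dB^2$, and $H_j-e$ lies in the ansatz space. These are the
only properties of~$W$ and~$e$ used in the proof of Theorem~\ref{thm:main}.
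\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have proved the error bound for the coupled ANOVA approximation of control-affine
systems without quoting any matrix concentration inequality. The stability of the least
squares problem follows from the exponential series, linearity of the expectation and
Markov's inequality. Since Proposition~\ref{prop:lower} uses nothing about the ansatz
space beyond~\eqref{eq:nikolskii}, the same argument is available for other least
squares methods based on i.i.d.\ samples.

\end{document}
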